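# On the (Non-)Differentiability of the Saddle Value Function: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study saddle point problems with $n$ maximizing and $k$ minimizing variables, in which the payoff is continuous and differentiable in a real parameter, and an interior saddle point moves continuously. The parameter derivative need not be continuous. Let $d=\min\{n,k\}$. If the Hessian at the saddle point is nonsingular, or if the parameter derivative is locally bounded, then $C^d$ smoothness in the choice variables implies the envelope formula, both on a dense set of parameters and in integral form whenever the integrand is integrable. One derivative fewer permits a complete failure. For $d\ge2$, every continuous function into $[0,1]$ is the value, at a unique saddle point, of an everywhere differentiable payoff that is $C^{d-1}$ in the choice variables and for which the formula predicts a zero derivative everywhere. The payoff can be chosen strongly concave-convex if $d\ge3$, or with a bounded parameter derivative if the prescribed value is Lipschitz. *Journal of Economic Literature* Classification Numbers: C61, C72.

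Keywords: saddle point; value function; envelope theorem; Morse-Sard theorem.

## 1 Introduction

The values of zero-sum games, robust decision problems, and concave programs are saddle values. Their comparative statics rest on the envelope theorem, according to which the adjustment of the optimal choices has no first-order effect. Standard proofs require some continuity of the derivative of the payoff with respect to the parameter. This paper determines how badly the theorem can fail without that requirement, and how much smoothness in the choice variables restores it.

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^k$ be nonempty open sets, where $n,k\ge1$, and let $A$ be a nonempty open interval. Write $z=(x,y)$ and $d=\min\{n,k\}$. The payoff $L\colon X\times Y\times A\to\mathbb R$ is continuous and has a partial derivative $L_\alpha$ everywhere. We are given a continuous selection $\bar z=(\bar x,\bar y)$ of saddle points, so that
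$$L(x,\bar y(\alpha),\alpha)\le L(\bar z(\alpha),\alpha)\le L(\bar x(\alpha),y,\alpha)$$
for all $x$, $y$, and $\alpha$. Put
$$v(\alpha)=L(\bar z(\alpha),\alpha),\qquad p(\alpha)=L_\alpha(\bar z(\alpha),\alpha).$$
The envelope formula is $v'=p$, or, in integral form,
$$v(b)-v(a)=\int_a^b p(\alpha)\,d\alpha. \tag{1}$$

1. *If $L_\alpha$ is jointly continuous*, then $v'=p$ everywhere (Oyama and Takenawa (2018, Proposition 4.1)).

2. *If $L_\alpha$ merely exists*, Oyama and Takenawa show that $v$ may have a kink even though the solution is unique. Their examples, which are maximization and Lagrangian problems, fail at a single parameter value.

3. We ask whether the formula can fail *at every parameter value*, and whether smoothness *in the choice variables alone* prevents this. The answer depends on $d$. For $d\ge2$, any continuous $v\colon A\to[0,1]$ occurs together with $p\equiv0$, a unique saddle point, and an everywhere differentiable payoff that is $C^{d-1}$ in $z$ (Theorem 2.2). If the payoff is $C^d$ in $z$, and either its Hessian at the saddle point is nonsingular or $L_\alpha$ is locally bounded, then (1) holds whenever $p$ is integrable, and $v'=p$ on a dense set (Theorem 2.1). The order $d$ is optimal under the first condition for $d\ge3$, and under the second for $d\ge2$.

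Earlier sufficient conditions restrict the dependence on the parameter. They include continuity or semicontinuity of the parameter derivative (Danskin (1966), Correa and Seeger (1985)), equidifferentiability (Milgrom and Segal (2002)), and convexity involving the parameter (Bank and Kramkov (2013, Theorem A.1)). In the nonsingular case, our theorem asks nothing of $L_\alpha$ beyond its existence. Section 3 compares it with the closest of these results, and with the work of Whitney (1935), Morse (1939), and Yomdin (1983), on which our methods draw.

In Section 4, we allow a singular Hessian together with an unbounded $L_\alpha$. Smoothness of order $n+k$ is then sufficient, but for $d\ge2$ no order depending only on $d$ is. We do not determine the exact order in that case.

In Section 5, we apply the results to games that are $C^2$ in the strategies and satisfy the strict second-order conditions. The integral formula is valid for all such games exactly when one of the players has at most two variables.

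## 2 (Non-)Differentiability of the Saddle Value Function

We say that *the integral formula holds* if (1) is true for every $[a,b]\subset A$ on which $p$ is Lebesgue integrable. The letter $C$ denotes positive constants that may change from line to line. We begin with the sufficient condition.

**Theorem 2.1.** *Assume that*

(a) *$L$ is continuous, and differentiable in $\alpha$ at every point,*

(b) *$\bar z$ is a continuous selection of saddle points,*

(c) *$L(\cdot,\alpha)$ is of class $C^d$ for each $\alpha$, and*

(d) *at least one of the following holds:*

- (i) *$d=1$;*
- (ii) *$d\ge2$, and $D_z^2L(\bar z(\alpha),\alpha)$ is nonsingular for every $\alpha$;*
- (iii) *$L_\alpha$ is locally bounded on $X\times Y\times A$.*

*Then the integral formula holds. Moreover, $v$ is differentiable with $v'=p$ at every continuity point of $p$, and these points form a dense $G_\delta$ subset of $A$. The equality $v'=p$ also holds almost everywhere in a dense open subset of $A$.*

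The proof is in Appendix A.1. Assumption (c) concerns each $\alpha$ separately, so the derivatives in $z$ need not be continuous or bounded in $\alpha$.

To state the converse, call a payoff $L$ on $\mathbb R^n\times\mathbb R^k\times A$ a *flat realization* of a function $v$ if it satisfies (a) and (b), its saddle point is unique at every $\alpha$, its saddle value is $v$, and $p\equiv0$. Let $\mathcal C^r$ denote the class of payoffs whose derivatives in $z$ of orders $0,\dots,r$ exist and are jointly continuous in $z$ and the parameter.

**Theorem 2.2.** *Let $d\ge2$. Every continuous $v\colon A\to[0,1]$ has a flat realization $L\in\mathcal C^{d-1}$ that is totally differentiable everywhere. In addition,*

(a) *if $d\ge3$, there is such an $L$ with $D_x^2L\le-I$ and $D_y^2L\ge I$ everywhere, and*

(b) *if $v$ is Lipschitz, there is such an $L$ with $L_\alpha$ bounded.*

Thus the saddle value may be nowhere differentiable. It may also equal $\alpha$ on $A=(0,1)$, in which case both sides of the envelope formula exist everywhere and never agree. The Hessian in (a) is nonsingular, since it has $n$ negative and $k$ positive eigenvalues. Hence (a) and (b) show that $C^d$ cannot be replaced with $C^{d-1}$ in cases (ii) and (iii) of Theorem 2.1.

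The construction has two steps. We first find a payoff with the right values, without regard to its differentiability in the parameter, and then smooth it by the following lemma. A saddle point is *strict* if its defining inequalities are strict for $x\ne\bar x$ and $y\ne\bar y$. A strict saddle point is unique, because the saddle points form a product set on which the payoff is constant.

**Lemma 2.3.** *Let $r\ge0$, let $G\in\mathcal C^r$ be defined on $\mathbb R^{n+k}\times[0,1]$, and let $\zeta\colon[0,1]\to\mathbb R^{n+k}$ be continuous. Assume that $\zeta(t)$ is a strict saddle point of $G(\cdot,t)$ for each $t$, and that*
$$G(\zeta(s),t)=s\quad\text{for all }s,t\in[0,1]. \tag{2}$$
*Then every continuous $v\colon A\to[0,1]$ has a flat realization $L\in\mathcal C^r$ such that*

(a) *if $r\ge1$, then $L$ is totally differentiable everywhere,*

(b) *if $r\ge2$, then $\|D_z^2L(z,\alpha)-D_z^2G(z,v(\alpha))\|\le1$, and*

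(c) *if $G(z,v(\cdot))$ is Lipschitz uniformly in $z$, then $L_\alpha$ is bounded.*

The proof is in Appendix A.2. Further coordinates $x'$ and $y'$ can always be adjoined by adding $|y'|^2-|x'|^2$ to $G$. It therefore suffices to prove Theorem 2.2 for $n=k=d$.

We use two known results.

**(A)** For an integer $\ell\ge2$ and $1<D<\ell$, there is a curve $\xi\colon[0,1]\to\mathbb R^\ell$ with
$$C^{-1}|s-t|\le|\xi(s)-\xi(t)|^D\le C|s-t|$$
for all $s,t$ (Assouad (1983, Proposition 4.4)). We call it a *$D$-snowflake*.

**(W)** Let $S\subset\mathbb R^\ell$ be compact, $r\ge1$ an integer, and $r<R\le r+1$. Consider the functions $f$ on $S$ for which the norm
$$\sup|f|+\sup_{x\ne x'}\frac{|f(x)-f(x')|}{|x-x'|^R}$$
is finite. There is a bounded linear extension operator from this space into the Hölder space $C^{r,R-r}(\mathbb R^\ell)$, in which all derivatives of orders $0,\dots,r$ are bounded. The derivatives of orders $1,\dots,r$ of each extension vanish on $S$. This is Whitney's extension theorem (Stein (1970, Chapter VI, Theorem 4)) for the jet $(f,0,\dots,0)$.

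Fix $D\in(d-1,d)$ and a $D$-snowflake $\xi$ in $\mathbb R^d$. Applying (W) to $\xi^{-1}$ with $R=D$, we obtain $W\in C^{d-1}(\mathbb R^d)$ such that
$$W(\xi(t))=t,\qquad \nabla W(\xi(t))=0,\qquad |W(y)-t|\le C\min\{1,|y-\xi(t)|\}^D. \tag{3}$$
The last bound follows from Taylor's theorem and the boundedness of $W$. In both examples below, $\zeta(t)=(\xi(t),\xi(t))$.

**Example 2.1.** Let $d\ge3$, take $\kappa$ with $2\kappa\ge2+\sup\|D^2W\|$, and define
$$G(x,y,t)=W(y)+\kappa\left(|y-\xi(t)|^2-|x-\xi(t)|^2\right).$$
Then $G\in\mathcal C^{d-1}$, $D_x^2G\le-2I$, and $D_y^2G\ge2I$. By (3), $\nabla_zG(\zeta(t),t)=0$, so $\zeta(t)$ is a strict saddle point. The quadratic terms cancel when $x=y$, which gives (2). Lemma 2.3 now yields Theorem 2.2(a). □

**Example 2.2.** Let $d\ge2$. We replace the squared distance with a function that is Lipschitz in $t$. For $j\ge0$, let $\xi_j$ be the piecewise affine interpolation of $\xi$ on a uniform grid of mesh comparable to $2^{-jD}$. With a small enough constant in the mesh, $|\xi_j-\xi|\le2^{-j-1}$, and $\xi_j$ has Lipschitz constant at most $C2^{j(D-1)}$. Take a smooth $\chi\colon\mathbb R^d\to[0,1]$ with $\chi(w)=0$ for $|w|\le1$ and $\chi(w)=1$ for $|w|\ge2$, and put
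$$\phi(y,t)=\sum_{j\ge0}2^{-jD}\chi\bigl(2^j(y-\xi_j(t))\bigr).$$
Since $D>d-1$, the series converges uniformly together with its derivatives in $y$ up to order $d-1$.

Write $\rho=|y-\xi(t)|$. The $j$th term is $0$ if $2^j\rho\le1/2$, and is $2^{-jD}$ if $2^j\rho\ge3$. Hence
$$\phi(\xi(t),t)=0,\qquad \phi(y,t)\ge\min\{1,\rho/6\}^D. \tag{4}$$
Each term is Lipschitz in $t$, with a constant $C$ independent of $j$ and $y$. At any $(y,t)$, all but at most three terms are locally constant in $t$. The partial sums therefore have derivatives in $t$ bounded by $3C$ almost everywhere, so $\phi$ is Lipschitz in $t$ uniformly in $y$.

Now define
$$G(x,y,t)=W(y)+\kappa\bigl(\phi(y,t)-\phi(x,t)\bigr).$$
This function belongs to $\mathcal C^{d-1}$ and satisfies (2). By (3) and (4), $\zeta(t)$ is a strict saddle point when $\kappa$ is large. Lemma 2.3 yields the first assertion of Theorem 2.2 and part (b). □

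**Remark 2.1.** Assumption (c) of Theorem 2.1 is also needed when $d=1$. For scalar $x$ and $y$, the function
$$G(x,y,t)=\operatorname{median}\{x,y,t\}+(y-t)^2-(x-t)^2$$
satisfies the assumptions of Lemma 2.3 with $r=0$ and $\zeta(t)=(t,t)$.

## 3 Relation to Earlier Theorems

### 3.1 Oyama and Takenawa (2018)

The failure in Theorem 2.2 cannot occur in the problems from which Oyama and Takenawa take their examples. For any saddle point selection,
$$v(\beta)-v(\alpha)\ge L(\bar x(\alpha),\bar y(\beta),\beta)-L(\bar x(\alpha),\bar y(\beta),\alpha).$$
If $y$ is absent, or if $L$ is a Lagrange function and thus affine in $y$, the right-hand side is $p(\alpha)(\beta-\alpha)+o(|\beta-\alpha|)$. This estimate appears in the proof of their Proposition 4.3. It forces $v'=p$ wherever $v'$ exists.

Kinks of their kind do survive under our assumptions, so Theorem 2.1 cannot assert differentiability everywhere. The following example uses their idea of a bump that shrinks with the parameter.

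**Example 3.1.** Let $\psi\colon\mathbb R\to\mathbb R$ be smooth with compact support, with $\psi(0)=0\ne\psi'(0)$ and $|\psi''|\le1$. On $\mathbb R^3$, put
$$L(x,y,\alpha)=y^2-x^2+|\alpha|\,\psi\bigl(x/\sqrt{|\alpha|}\bigr),$$
where the last term is $0$ at $\alpha=0$. This payoff is continuous, and for each $\alpha$ it is smooth and strongly concave-convex. For fixed $x$, the last term vanishes near $\alpha=0$, so $L_\alpha$ exists everywhere. It is bounded by $\sup_w|\psi(w)-w\psi'(w)/2|$.

Let $w^*$ maximize $\psi(w)-w^2$, and let $c>0$ be the maximum. The unique saddle point is $(w^*\sqrt{|\alpha|},0)$, and $v(\alpha)=c|\alpha|$. □

### 3.2 Milgrom and Segal (2002)

For maximization problems, Milgrom and Segal (2002, Theorem 2) obtain (1) when the objective is differentiable and absolutely continuous in $\alpha$, with an integrable bound on its derivative. For saddle point problems, their Theorem 4 also assumes that $L_\alpha$ is continuous in each of $x$ and $y$, and that the family $\{L(z,\cdot)\}$ is equidifferentiable, meaning that its difference quotients converge uniformly in $z$.

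Theorem 2.2(b) shows that these two additional conditions cannot both be deleted, even for a totally differentiable payoff with a unique continuous saddle point. In our setting, Theorem 2.1(iii) gives the least order of smoothness in $z$ that can replace them. Such smoothness does not imply equidifferentiability, which fails at $\alpha=0$ in Example 3.1.

### 3.3 Whitney (1935), Morse (1939), and Yomdin (1983)

Morse proved that the critical values of a $C^N$ function of $N$ variables form a null set, and Whitney's examples show that $C^{N-1}$ is insufficient. The function $W$ in (3) is such an example. For the use of snowflakes to produce it, see Hajłasz (2003).

Nonsingular critical points play no role in that theory, because for a single function they are isolated. Example 2.1 shows that they matter in a family. There the saddle point moves within the subspace $x=y$, on which the form $|y|^2-|x|^2$ vanishes. The largest dimension of a subspace on which a form of signature $(n,k)$ vanishes is $\min\{n,k\}$, which explains the threshold.

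Our proof in the nonsingular case follows Yomdin in combining Taylor polynomials with semialgebraic geometry. The new difficulty is that each critical point belongs to a different function, and these functions can be compared only at the critical points themselves. Lemma A.2 provides an estimate under this weak comparison.

## 4 Singular Saddle Points

### 4.1 A Sufficient Condition

Case (ii) of Theorem 2.1 follows from a result that also allows a singular Hessian. We define $v$ and $p$ as before.

**Theorem 4.1.** *Let $Z\subset\mathbb R^N$ be open, and let $2\le m\le N$ be an integer. Assume that*

(a) *$L\colon Z\times A\to\mathbb R$ is continuous and differentiable in $\alpha$, and each $L(\cdot,\alpha)$ is of class $C^m$,*

(b) *$\bar z\colon A\to Z$ is continuous, with $\nabla_zL(\bar z(\alpha),\alpha)=0$ for all $\alpha$, and*

(c) *for each $\alpha$, $D_z^2L(\bar z(\alpha),\alpha)$ has at least $N-m$ negative or at least $N-m$ positive eigenvalues.*

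*Then the integral formula holds.*

The proof is in Appendix A.3. For $m=N$, Assumption (c) is empty. Thus Assumption (d) of Theorem 2.1 can be omitted if the payoff is $C^{n+k}$ in $z$.

### 4.2 Failure at High Orders of Smoothness

Without Assumption (d), the larger of the two dimensions matters.

**Proposition 4.2.** *Let $r\ge1$, $k\ge2$, and $n\ge2r+1$. Every continuous $v\colon A\to[0,1]$ has a totally differentiable flat realization in $\mathcal C^r$.*

By Lemma 2.3, the following example with $k=2$ proves this.

**Example 4.1.** Choose $\gamma\in(r/n,1/2)$, $\theta\in(1/2,1-\gamma)$, and $D\in(r/\gamma,n)$. Let $\xi$ be a $D$-snowflake in $\mathbb R^n$, and $\eta$ a $(1/\theta)$-snowflake in $\mathbb R^2$. Apply (W) with $R=\min\{\gamma D,r+1\}$. It gives a bounded linear map $f\mapsto\hat f$ from the $\gamma$-Hölder functions on $[0,1]$ into $C^{r,R-r}(\mathbb R^n)$ such that $\hat f\circ\xi=f$. We apply it coordinatewise to vector functions.

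Define $g_t(t)=0$ and, for $s\ne t$,
$$g_t(s)=(s-t)\frac{\eta(s)-\eta(t)}{|\eta(s)-\eta(t)|^2}.$$
Then $|g_t(s)|\le C|s-t|^{1-\theta}$, so $g_t(s)$ is jointly continuous. Suppose that $0<|s'-t|\le|s-t|=a$, and put $\delta=|s-s'|\le2a$. The identity
$$\left|\frac{w}{|w|^2}-\frac{w'}{|w'|^2}\right|=\frac{|w-w'|}{|w||w'|}$$
gives
$$|g_t(s)-g_t(s')|\le C\left(\delta a^{-\theta}+\delta^\theta a^{1-2\theta}\right)\le C\delta^{1-\theta}.$$
Thus the functions $g_t$ are uniformly $(1-\theta)$-Hölder, and they depend continuously on $t$ in the supremum norm. Since $\gamma<1-\theta$, they do so in the $\gamma$-Hölder norm as well.

Take a smooth $h\ge0$ on $\mathbb R^n$ that vanishes exactly on $\xi([0,1])$, and define
$$G(x,y,t)=t+\hat g_t(x)\cdot(y-\eta(t))+|y-\eta(t)|^2-|\hat\eta(x)-\eta(t)|^2-h(x).$$
Then $G\in\mathcal C^r$, and (2) holds with $\zeta=(\xi,\eta)$. Moreover,
$$G(\xi(t),y,t)=t+|y-\eta(t)|^2,\qquad G(x,\eta(t),t)=t-|\hat\eta(x)-\eta(t)|^2-h(x).$$
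The second expression equals $t$ only if $x=\xi(s)$ with $\eta(s)=\eta(t)$, that is, only if $x=\xi(t)$. Hence $\zeta(t)$ is a strict saddle point. □

For $n\ge k\ge2$, the least order of smoothness that implies the integral formula without Assumption (d) therefore lies between $\max\{k,\lceil n/2\rceil\}$ and $n+k$. We leave its exact value open.

## 5 Application: Games Satisfying the Second-Order Conditions

Call a zero-sum game *regular* if its payoff satisfies Assumptions (a) and (b) of Theorem 2.1, is $C^2$ in $z$ for each $\alpha$, and has $D_x^2L$ negative definite and $D_y^2L$ positive definite along $\bar z$.

**Corollary 5.1.** *The integral formula holds for all regular games with $n$ maximizing and $k$ minimizing variables if and only if $\min\{n,k\}\le2$. In that case the value is differentiable on a dense set. Otherwise, some regular game has a unique equilibrium at every parameter and a nowhere differentiable value.*

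*Proof.* The Hessian of a regular game is nonsingular along $\bar z$. If $d\le2$, apply case (i) or (ii) of Theorem 2.1. If $d\ge3$, apply Theorem 2.2(a) to a continuous nowhere differentiable function. ∎

## Appendix

For $S\subset\mathbb R$, we write $|S|$ for its Lebesgue outer measure. Outer measure is continuous along increasing unions of arbitrary sets, so we need not check the measurability of the sets below.

### A.1 Proof of Theorem 2.1

The following lemma uses only the continuity of $L$ and $\bar z$ and the existence of $L_\alpha$. Its use of first hitting times comes from the classical monotonicity theorems for Dini derivatives; see Saks (1937).

**Lemma A.1.** *Suppose that $p$ is integrable on $[a,b]$ and that $v(b)-v(a)>\int_a^bp$. For every $\varepsilon\in(0,1)$, there are $K\subset[a,b]$, $q\in\mathbb R$, and $c>0$ such that, with*
$$F_t=L(\cdot,t)-qt,\qquad z_t=\bar z(t),\qquad u_t=F_t(z_t),$$
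*and $u(K)=\{u_t\mid t\in K\}$, we have*
$$u_s-u_t\ge c(s-t)\quad\text{for all }s>t\text{ in }K, \tag{5}$$
$$|F_t(z_s)-u_s|\le\varepsilon|u_s-u_t|\quad\text{for all }s,t\in K, \tag{6}$$
$$|u(K)|>0. \tag{7}$$

*Proof.* By the Vitali-Carathéodory theorem, there is an integrable lower semicontinuous $g\colon[a,b]\to(-\infty,\infty]$ with $g>p$ and $\int_a^bg<v(b)-v(a)$. The continuous function $w(t)=v(t)-\int_a^tg$ satisfies $w(b)>w(a)$. Let $K_0$ consist of the first times at which $w$ reaches the levels in $(w(a),w(b))$. Then $w$ is strictly increasing on $K_0$, and $|w(K_0)|>0$.

For each $s\in K_0$, choose rational $c>0$ and $q$ with $|p(s)-q|<\varepsilon c$ and $g(s)>q+c$. Then choose an open interval in $(a,b)$, containing $s$ and with rational endpoints, such that all its points $t$ satisfy $g(t)>q+c$ and
$$|L(\bar z(s),t)-v(s)-q(t-s)|\le\varepsilon c|t-s|. \tag{8}$$
There are countably many possible choices. One of them is therefore shared by a set $K\subset K_0$ with $|w(K)|>0$.

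For $s>t$ in $K$,
$$u_s-u_t=w(s)-w(t)+\int_t^s(g-q)\ge w(s)-w(t)+c(s-t).$$
This gives (5). It also shows that $w(K)$ is a Lipschitz image of $u(K)$, which gives (7). Finally, (5) and (8) give (6). ∎

Properties (5) and (6) pass to subsets. If $K$ is a countable union of sets, one of them retains (7). We call the passage to such a set *shrinking $K$*.

*Proof of Theorem 2.1.* We first prove the integral formula.

In case (ii), the saddle point is a critical point with $D_x^2L\le0\le D_y^2L$. The Hessian thus has at most $k$ positive and at most $n$ negative eigenvalues. Being nonsingular, it has exactly these numbers, and Theorem 4.1 applies with $N=n+k$ and $m=d$.

In the other cases, we may assume that $k=d$, by exchanging the players and replacing $L$ with $-L$ if necessary. Suppose that the formula fails. After replacing $\alpha$ with $-\alpha$ if necessary, Lemma A.1 applies. Take $\varepsilon=1/2$, and write $z_t=(x_t,y_t)$.

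*Case (i).* For $s>t$ in $K$, (6) and the saddle point property give
$$\tfrac12(u_s-u_t)\le F_t(z_s)-u_t\le F_t(x_s,y_s)-F_t(x_s,y_t).$$
The function $\partial_yF_t$ is continuous and vanishes at $z_t$, and $z_s\to z_t$ as $s\downarrow t$. Hence, for each $\delta>0$, the sets
$$K(\delta,i)=\{t\in K\mid u_s-u_t\le\delta|y_s-y_t|\text{ for all }s\in K\cap(t,t+1/i]\}$$
increase to $K$ as $i\to\infty$.

Shrink $K$ to a subset of some $K(1,i)$ of diameter at most $1/i$, and redefine the sets $K(\delta,i)$ accordingly. By (5), we now have $c|s-t|\le|y_s-y_t|$ on $K$. Fix a compact interval $I$ containing all $y_t$, and divide it into equal intervals of length $\lambda\le c/i$. The points $t\in K(\delta,i)$ with $y_t$ in one of these intervals lie within $1/i$ of each other, so their values $u_t$ differ by at most $\delta\lambda$. Thus $|u(K(\delta,i))|\le\delta|I|$. Letting $i\to\infty$ and then $\delta\to0$ contradicts (7).

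*Case (iii), with $d\ge2$.* Shrink $K$ so that all $z_t$ lie in one product $B_X\times B_Y\subset X\times Y$ of closed balls, on which the $C^d$ norms of the $F_t$ are uniformly bounded. Fix $s>t$ in $K$, and put
$$\Delta=u_s-u_t,\qquad h(y)=F_t(x_s,y)-F_s(x_s,y).$$
The local boundedness of $L_\alpha$ and (5) give $\|h\|_\infty\le C\Delta$ on $B_Y$. The Landau-Kolmogorov interpolation inequality on this ball gives
$$\|\nabla h\|_\infty\le C\|h\|_\infty^{1-1/d}\|h\|_{C^d}^{1/d}\le C\Delta^{1-1/d}.$$
We have $h(y_s)\ge-\Delta/2$ by (6), and $h(y_t)\le-\Delta$ by the saddle point inequalities. Therefore $\Delta/2\le C\Delta^{1-1/d}|y_s-y_t|$, or
$$|u_s-u_t|\le C|y_s-y_t|^d.$$

The map $y_t\mapsto u_t$ is thus well defined, and it extends to the closure of its domain with the same bound. By (W) with $r=d-1$ and $R=d$, the set $u(K)$ consists of critical values of a function in $C^{d-1,1}(\mathbb R^d)$. For $d\ge2$, the critical values of such a function form a null set (Bates (1993)). This contradicts (7).

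It remains to prove the differentiability statements. With $h_j(\alpha)=\min\{1,\operatorname{dist}(\alpha,\mathbb R\setminus A)\}/(2j)$, the function $p$ is the pointwise limit of the continuous functions
$$\frac{L(\bar z(\alpha),\alpha+h_j(\alpha))-v(\alpha)}{h_j(\alpha)}.$$
Hence $p$ is Borel, and its continuity points form a dense $G_\delta$ set by Baire's theorem. The open set on which $p$ is locally bounded contains these points. On that set, (1) gives $v'=p$ almost everywhere and at every continuity point of $p$. ∎

### A.2 Proof of Lemma 2.3

*Proof.* Put $H(z,\alpha)=G(z,v(\alpha))$ and $\bar z=\zeta\circ v$. Let $\Gamma=\{(\bar z(\alpha),\alpha)\mid\alpha\in A\}$, and let $\Omega$ be its complement in $\mathbb R^{n+k}\times A$, which is open. Since the saddle points are strict, the continuous function
$$e(z,\alpha)=\min\left\{1,\ \operatorname{dist}((z,\alpha),\Gamma)^2,\ \tfrac12|H(z,\alpha)-v(\alpha)|+|x-\bar x(\alpha)|\,|y-\bar y(\alpha)|\right\}$$
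is positive on $\Omega$.

Take a locally finite smooth partition of unity $\{\psi_i\}_{i\ge1}$ on $\Omega$ with compact supports. Near the support of $\psi_i$, let $H_i$ be a mollification of $H$ in all variables. Because $H\in\mathcal C^r$, we can choose the radius of mollification so small that
$$\|D_z^j(\psi_i(H_i-H))\|\le2^{-i}e\quad(0\le j\le r),\qquad |\partial_\alpha\psi_i|\,|H_i-H|\le2^{-i}.$$
Define $L=\sum_i\psi_iH_i$ on $\Omega$, and $L=H$ on $\Gamma$.

The function $L$ is smooth on $\Omega$, where $\|D_z^j(L-H)\|\le e$ for $j\le r$. Since $e\le\operatorname{dist}(\cdot,\Gamma)^2$, induction on $j$ shows that these derivatives also exist on $\Gamma$, vanish there, and are continuous. For the same reason, $L-H$ has total derivative zero at each point of $\Gamma$. Thus $L\in\mathcal C^r$, and (b) holds.

If $x=\bar x(\alpha)$ or $y=\bar y(\alpha)$, then $|L-H|\le\frac12|H-v(\alpha)|$. Hence $\bar z(\alpha)$ remains a strict saddle point, with value $v(\alpha)$. By (2), $H(\bar z(\alpha),\cdot)$ is constant, so $L_\alpha$ exists and vanishes on $\Gamma$. Therefore $L$ is a flat realization of $v$.

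If $r\ge1$, then $\nabla_zH$ is continuous and vanishes on $\Gamma$. As $(z,\beta)\to(\bar z(\alpha),\alpha)$, we thus have
$$H(z,\beta)-v(\alpha)=H(z,\beta)-H(\bar z(\alpha),\beta)=o(|z-\bar z(\alpha)|).$$
This proves (a). Finally, on $\Omega$,
$$L_\alpha=\sum_i\psi_i\,\partial_\alpha H_i+\sum_i(\partial_\alpha\psi_i)(H_i-H).$$
Mollification does not increase the Lipschitz constant in $\alpha$, so (c) follows. ∎

### A.3 Proof of Theorem 4.1

In this section, we write $z=(x,y)\in\mathbb R^{N-m}\times\mathbb R^m$. These coordinates need not be the players' variables, and $x$ is absent if $m=N$. Cubes in $\mathbb R^m$ are half-open and parallel to the axes.

A *semialgebraic family* is the collection of fibers of a single semialgebraic set. We use the following standard facts; see van den Dries (1998) for (S1)–(S3), and Yomdin and Comte (2004, Chapter 5) for (S4).

- (S1) Sets defined by polynomial inequalities and real quantifiers are semialgebraic. A semialgebraic map has a semialgebraic section over its image.
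- (S2) Outside a finite set, a semialgebraic function of one variable is $C^1$, and the sign of its derivative is locally constant.
- (S3) The number of connected components is bounded in a semialgebraic family. The boundary of a semialgebraic subset of $\mathbb R^m$ has dimension less than $m$.
- (S4) Given a semialgebraic family of subsets of $\mathbb R^m$ of dimension less than $m$, there is a $C$ such that, when any cube is divided into $\ell^m$ equal subcubes, each member meets at most $C\ell^{m-1}$ of them.

**Lemma A.2.** *There is an integer $M=M(N,m)\ge1$ with the following property. Let $\sigma>0$, let $B\subset\mathbb R^{N-m}$ be a product of compact intervals, and let $\{z_t\}_{t\in E}$ be a nonempty bounded family in $B\times\mathbb R^m$. Let $P_t$ be polynomials of degree at most $m$, and put $u_t=P_t(z_t)$. Assume that, for all $s,t\in E$ and $x\in B$,*
$$\nabla P_t(z_t)=0,\qquad P_t(x,y_t)\le u_t+\sigma,\qquad |P_t(z_s)-u_s|\le\sigma.$$
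*Then $\mathbb R^m$ has a partition into at most $M$ pieces such that*

(a) *$|u_s-u_t|\le M\sigma$ whenever $y_s$ and $y_t$ lie in the same piece, and*

(b) *when any cube is divided into $\ell^m$ equal subcubes, at most $M\ell^{m-1}$ of them meet more than one piece.*

*Proof.* Let $J$ be the dimension of the space of polynomials on $\mathbb R^N$ of degree at most $m$. Give this space the seminorm $\|P\|=\sup_{t\in E}|P(z_t)|$. By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply this to the quotient by the kernel of the seminorm, and append a basis of the kernel. We obtain a basis $\pi_1,\dots,\pi_J$ and an index $J_0\le J$ such that $\|\pi_i\|=1$ for $i\le J_0$, $\|\pi_i\|=0$ for $i>J_0$, and
$$|c_i|\le\Bigl\|\sum_jc_j\pi_j\Bigr\|\quad\text{for all }i\le J_0\text{ and }c\in\mathbb R^J.$$

Let $P^0$ be one of the $P_t$. Call a polynomial $P^0+\sum_ic_i\pi_i$ *admissible* if $|c_i|\le2\sigma$ for $i\le J_0$. Every $P_t$ is admissible, because $\|P_t-P^0\|\le2\sigma$. Let $V$ be the set of $z=(x,y)\in B\times\mathbb R^m$ such that

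- $|\pi_i(z)|\le1$ for $i\le J_0$, and $\pi_i(z)=0$ for $i>J_0$, and
- some admissible $P$ satisfies $\nabla P(z)=0$ and $P(x',y)\le P(z)+\sigma$ for all $x'\in B$.

The set $V$ contains every $z_t$, and every admissible $P$ satisfies
$$|P-P^0|\le2J\sigma\quad\text{on }V. \tag{9}$$
Treat $J_0$, $\sigma$, the endpoints defining $B$, and the coefficients of $P^0$ and of the $\pi_i$ as parameters. Then $V$ belongs to a semialgebraic family that depends only on $N$ and $m$. All constants in this proof depend only on $N$ and $m$.

We first show that $P^0(V)$ is small. By (S1), there is a section $\lambda\mapsto z(\lambda)\in V$ on $P^0(V)$, with $P^0(z(\lambda))=\lambda$, that is semialgebraic jointly in $\lambda$ and the parameters. By (S2) and (S3), $P^0(V)$ is a union of at most $C$ points and open intervals, where on each interval $z(\cdot)$ is $C^1$ and every $\pi_i\circ z$ is monotone.

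At a point $\lambda$ of such an interval, take an admissible $P=P^0+\sum_ic_i\pi_i$ with $\nabla P(z(\lambda))=0$. Since $\pi_i\circ z\equiv0$ for $i>J_0$,
$$0=\nabla P(z(\lambda))\cdot z'(\lambda)=1+\sum_{i\le J_0}c_i(\pi_i\circ z)'(\lambda).$$
It follows that
$$1\le2\sigma\sum_{i\le J_0}|(\pi_i\circ z)'(\lambda)|.$$
Each $\pi_i\circ z$ is monotone with values in $[-1,1]$. Integrating, we find that the interval has length at most $4J\sigma$.

Next, suppose that $z,z'\in V$ have the same $y$ coordinate. Use (9) and the admissible polynomial attached to $z$, and then exchange $z$ and $z'$. This gives
$$|P^0(z)-P^0(z')|\le(4J+1)\sigma. \tag{10}$$

The closed $(4J+1)\sigma$-neighborhood of $P^0(V)$ has at most $C$ components $I_a$, each of length at most $C\sigma$. Let $S_a$ be the projection of $\{z\in V\mid P^0(z)\in I_a\}$ to $\mathbb R^m$. By (10), the sets $S_a$ are disjoint. These sets and the complement of their union form our partition.

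Since $z_t\in V$ and $|u_t-P^0(z_t)|\le\sigma$, property (a) holds for a suitable $M$. A cube that meets two pieces meets the boundary of some $S_a$. These boundaries belong to a fixed semialgebraic family, with the endpoints of $I_a$ as further parameters. Hence (b) follows from (S3) and (S4), after enlarging $M$. ∎

We now apply Lemma A.2 at every scale. Part (a) narrows the range of the values at each step. Part (b) keeps the total number of sets within a constant factor of the number of cubes, which is needed to reach the order $m$ exactly.

*Proof of Theorem 4.1.* Let $M$ be as in Lemma A.2, and put
$$\nu=4M^2,\qquad \varepsilon=\frac1{2M\nu^m}.$$
Suppose that the integral formula fails. After replacing $\alpha$ with $-\alpha$ if necessary, take $K$ as in Lemma A.1. We use only (6), (7), and $\nabla F_t(z_t)=0$. These are preserved by affine changes of coordinates, and by changing the sign of all $F_t$ and $u_t$.

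*Step 1: Normalization.* After shrinking $K$ and possibly changing signs, we may assume that every $D^2F_t(z_t)$ has at least $N-m$ negative eigenvalues. Each is then negative definite on some $(N-m)$-dimensional subspace spanned by rational vectors. Shrink $K$ so that this subspace is common to all $t$, and take it as the $x$-space.

Each $z_t$ lies in the interior of a closed cube in $Z$ with rational vertices on which $D_x^2F_t$ is negative definite. Shrink $K$ and rescale so that this cube is $U=[0,1]^N$ for all $t$. Shrinking once more, we obtain $\mu\in(0,1)$ such that, on $U$ and for all $t\in K$,
$$D_x^2F_t\le-\mu I,\qquad \|D^jF_t\|\le1/\mu\quad(0\le j\le m).$$
Concavity in $x$ gives
$$F_t(x,y_t)\le u_t\quad\text{for all }x\in[0,1]^{N-m}. \tag{11}$$

Label any two points of $K$ so that $u_s\ge u_t$. By (6), $F_t(z_s)\ge u_t$. Taylor's theorem at $z_t$ then gives
$$0\le-\mu|x_s-x_t|^2+\mu^{-1}\left(2|x_s-x_t||y_s-y_t|+|y_s-y_t|^2\right).$$
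Hence $|x_s-x_t|\le3\mu^{-2}|y_s-y_t|$, and
$$|z_s-z_t|\le4\mu^{-2}|y_s-y_t|. \tag{12}$$
Put $\Lambda=4N\mu^{-2}$.

Let $P_t$ be the Taylor polynomial of degree $m$ of $F_t$ at $z_t$. Fix $\delta>0$. For $\rho>0$, let $K_\rho$ be the set of $t\in K$ such that
$$|F_t(z)-P_t(z)|\le\delta|z-z_t|^m\quad\text{whenever }z\in U\text{ and }|z-z_t|\le\rho.$$
These sets increase to $K$ as $\rho\downarrow0$. Fix $\rho$ with $K_\rho\ne\emptyset$, and put
$$\omega_j=\sup\{|F_t(z)-P_t(z)|\mid t\in K_\rho,\ z\in U,\ |z-z_t|\le\Lambda\nu^{-j}\}.$$
Each $\omega_j$ is finite, and $\omega_j\le\delta\Lambda^m\nu^{-mj}$ for large $j$. Define
$$\tau_0=2/\mu,\qquad \tau_{j+1}=M(\varepsilon\tau_j+\omega_j).$$
Then $\nu^{m(j+1)}\tau_{j+1}=\frac12\nu^{mj}\tau_j+M\nu^{m(j+1)}\omega_j$, so
$$\limsup_{j\to\infty}\nu^{mj}\tau_j\le2M\nu^m\Lambda^m\delta. \tag{13}$$

*Step 2: Partitions.* Divide $[0,1)^m$ into $\nu^{mj}$ equal cubes, called the cubes of level $j$. We construct finite partitions $\mathcal R_j$ of $[0,1)^m$ such that each cell $R\in\mathcal R_j$ lies in one cube of level $j$, and the set
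$$E_R=\{t\in K_\rho\mid y_t\in R\}$$
satisfies $\operatorname{diam}u(E_R)\le\tau_j$. Start with $\mathcal R_0=\{[0,1)^m\}$.

Let $R\in\mathcal R_j$. If $E_R$ is empty, attach to $R$ the trivial partition of $\mathbb R^m$. Otherwise, let $B$ be the smallest product of compact intervals containing $\{x_t\mid t\in E_R\}$. For $s,t\in E_R$ and $x\in B$, the points $z_s$ and $(x,y_t)$ lie in $U$, and by (12) they are within $\Lambda\nu^{-j}$ of $z_t$. By (6) and (11), Lemma A.2 therefore applies with $E=E_R$ and $\sigma=\varepsilon\tau_j+\omega_j$. Attach the resulting partition to $R$.

Let $\mathcal R_{j+1}$ consist of the nonempty sets $R\cap S\cap Q$, where $R\in\mathcal R_j$, $S$ is a piece of the partition attached to $R$, and $Q$ is a cube of level $j+1$. Lemma A.2(a) gives the required bound $\tau_{j+1}$.

*Step 3: Counting.* Let $T_j$ be the number of cells in $\mathcal R_j$. A cell $R\in\mathcal R_j$ lying in the cube $Q$ of level $j$ has the form
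$$R=Q\cap S_0\cap\dots\cap S_{j-1},$$
where $S_i$ is a piece of the partition attached to the cell $R_i\in\mathcal R_i$ that contains $R$. At most $\nu^{mj}$ cells satisfy $R=Q$.

For any other cell, there is an $i<j$ such that $Q$ meets more than one piece of the partition attached to $R_i$. Given $R_i$, Lemma A.2(b), applied to the cube of level $i$ containing $R_i$, allows at most $M\nu^{(m-1)(j-i)}$ such cubes $Q$. Given $R_i$ and $Q$, there are at most $M^{j-i}$ choices of $S_i,\dots,S_{j-1}$. Therefore
$$T_j\le\nu^{mj}+M\sum_{i<j}T_i\,(M\nu^{m-1})^{j-i}.$$
We have $T_0=1$. If $T_i\le2\nu^{mi}$ for all $i<j$, then, since $M/\nu=1/(4M)$,
$$\nu^{-mj}T_j\le1+2M\sum_{l\ge1}(4M)^{-l}\le2.$$
Thus $T_j\le2\nu^{mj}$ for all $j$.

*Step 4: Conclusion.* The set $u(K_\rho)$ is covered by $T_j$ sets of diameter at most $\tau_j$. By Step 3 and (13),
$$|u(K_\rho)|\le4M\nu^m\Lambda^m\delta.$$
The right-hand side does not depend on $\rho$, so the same bound holds for $|u(K)|$. Since $\delta>0$ was arbitrary, this contradicts (7). ∎
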